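# Minimax Exponents for Nonparametric Censored Regression Quantiles with a Moving End of Follow-up and Their Applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how fast a regression quantile of smoothness $s$ can be estimated when follow-up ends at an unknown function $\pi$ of $p$ covariates. The censoring law has an atom at $\pi$, and its hazard at each fixed distance from $\pi$ has smoothness $s$ in the covariates. The response satisfies density bounds and exceeds $\pi$ with positive probability, but its law need not be smooth in the covariates. A positive fraction of the sample therefore reveals $\pi$ without error. If $\pi$ has Hölder smoothness $\alpha$ and $a=\min(\alpha,1)$, we prove that the minimax exponent is
$$\min\Big\{\frac{s}{2s+p},\ \frac{\alpha+a}{2a+p+ap/s}\Big\}.$$
The uncensored exponent is thus retained exactly when $\alpha\ge sp/(2s+p)$. The lower bound holds with a known uniform design and hazards that are infinitely differentiable in time. We give two applications, to average derivatives and to additive quantile regression.

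*Key words:* Censored data; Higher-order bias; Minimax lower bound; Quantile regression; Semiparametric models.

## 1 Introduction

Regression quantiles ask little of the rest of the conditional distribution. Without censoring, a quantile function of smoothness $s$ in $p$ covariates can be estimated uniformly at the rate $(\log n/n)^{s/(2s+p)}$; see Stone (1982) and Chaudhuri (1991). For this rate, the response density need only be bounded above and below near the quantile. Linear quantile methods are similarly undemanding under fixed censoring (Powell, 1984) and under covariate-free random censoring (Honoré, Khan and Powell, 2002). When censoring depends on the covariates, a common approach is to smooth a conditional Kaplan–Meier estimator, as in Wang and Wang (2009).

Kong, Linton and Xia (2011), henceforth KLX, combined this approach with the weights of Bang and Tsiatis (2002). They obtained a uniform rate and a Bahadur representation, and applied them to average derivatives and additive models. Their rates are those of the uncensored problem. Their condition [A4] places an atom at the upper end of the censoring distribution, and lets this end point depend on the covariates. Their condition [A5] asks the response and censoring densities to be smooth in the covariates.

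We ask how far the uncensored rates extend when smoothness of the response law is dropped and the end point carries the censoring distribution with it. The simplest example is the location model $C=\pi(\mathbf X)-V$, where $V\ge0$ is independent of $\mathbf X$ and has an atom at zero. One might expect $\pi$ to be harmless, since it lies above the quantile and every subject who reaches it reports its exact value. However, only survivors report it, and we show that this selection has a price.

We determine the minimax exponent for all $\alpha$, $s$ and $p$. Below the threshold $\alpha=sp/(2s+p)$, no estimator has the uncensored rate. The optimal rate is nevertheless faster than $n^{-\alpha/p}$, the accuracy to which $n$ exact values determine $\pi$ (Novak, 1988). An estimator with the optimal exponent uses only those subjects whose covariates are unusually close to those of a subject who completed follow-up.

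The closest lower bounds concern other functionals. They include Robins et al. (2009) for doubly robust functionals, Shen et al. (2020) for a variance, and Kennedy et al. (2024) for conditional treatment effects. For $\alpha\le1$, our exponent is formally that of Kennedy et al. with one nuisance smoothness set to zero. Aronow and Lopatto (2026) showed that a rough design changes the exponent for a variance once the smoothness exceeds one. Hou and Li (2026) showed that design regularity also affects the rate for treatment effects. The correction of close pairs by a coarser fit, and the use of priors with prescribed moments, come from this literature.

Those lower bounds concern a function seen through noise, and they do not apply here. In our problem a change in $\pi$ moves an atom of the data, so the whole joint law of the revealed values must be matched. We do this by translating a Gaussian prior in a direction that depends on the sample. We then show that a prior on the response law, chosen before the sample is drawn, can imitate that translation.

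## 2 The model and estimation method

Let $\mathbf X$ take values in $D=[0,1]^p$, and let $Q(\mathbf x)$ be the conditional $\tau$th quantile of $Y^*$, where $0<\tau<1$. We observe $n$ independent copies of $(Y,\mathbf X,d)$, with $Y=\min(Y^*,C)$ and $d=I\{Y^*\le C\}$. The censoring law is
$$G(t|\mathbf x)=P(C\ge t|\mathbf X=\mathbf x)=e^{-\Lambda(t-\pi(\mathbf x)|\mathbf x)}I\{t\le\pi(\mathbf x)\},\qquad \Lambda(v|\mathbf x)=\int_{-\infty}^v\lambda(u|\mathbf x)\,du. \tag{1}$$
Both $\pi$ and $\lambda$ are unknown. An observation is called *terminal* if $d=0$ and $Y=\pi(\mathbf X)$. We are not told which censored observations are terminal.

For the applications, we let $Q$ and $\lambda$ depend on only the first $q$ coordinates, where $0\le q\le p$. The main case is $q=p$.

Split the sample into three parts of size $\lfloor n/3\rfloor$. The mesh sizes $h,\ell,\delta$ and the constants $K_0,M,L$ used below are specified in Section 3.

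*Step 1: a coarse frontier.* Divide each dyadic cube of side $\ell$ into $M^p$ equal subcubes. On the cube, let $\tilde\pi$ be a polynomial of degree less than $\alpha$ with the following two properties in the first subsample:

- every observation in the cube has $Y_i\le\tilde\pi(\mathbf X_i)+K_0\ell^\alpha$;
- every subcube contains an observation with $Y_i\ge\tilde\pi(\mathbf X_i)-K_0\ell^\alpha$.

This is a variant of the local polynomial envelope; see Jirak, Meister and Reiß (2014).

*Step 2: anchoring.* Call an observation of the second subsample an *anchor* if $d_j=0$ and $Y_j\ge\tilde\pi(\mathbf X_j)-5K_0\ell^\alpha$. Let $D_n$ be the union of the dyadic cubes of side $h$ that contain an anchor. On such a cube, with $j$ its first anchor, put
$$\hat\pi(\mathbf x)=\tilde\pi(\mathbf x)+Y_j-\tilde\pi(\mathbf X_j).$$

*Step 3: the censoring hazard.* A *cell* is the product of $[0,1]^{p-q}$ and a dyadic cube of side $\delta$ in the first $q$ coordinates. For a cell $A$, let $\mathbf m(\mathbf x)$ list the monomials of degree less than $s$ in those $q$ coordinates, centred and divided by $\delta$. Let $\hat E_A$ denote the average over observations of the third subsample with $\mathbf X_i\in A\cap D_n$. With $Z=Y-\hat\pi(\mathbf X)$, define the least squares estimator of Aalen (1989),
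$$\hat\Lambda(v|\mathbf x)=\mathbf m(\mathbf x)^\top\hat E_A\big[\hat\Sigma(Z)^{-1}\mathbf m(\mathbf X)(1-d)I\{Z\le v\}\big],\qquad \hat\Sigma(v)=\hat E_A\big[\mathbf m\mathbf m^\top I\{Z\ge v\}\big].$$

*Step 4: the quantile.* Put $\hat W=d\,I\{Z\le-1/L\}\exp\hat\Lambda(Z|\mathbf X)$. On $A$, set $\hat Q=\hat{\mathbf c}^\top\mathbf m$, where $\hat{\mathbf c}$ minimizes the convex function
$$\hat E_A\big[\hat W(\mathbf c^\top\mathbf m-Y)_+-\tau\,\mathbf c^\top\mathbf m\big]. \tag{2}$$
If any step is undefined, set $\hat Q=0$.

## 3 Notations and Assumptions

Let $H_s(L)$ consist of the functions on $D$ whose derivatives up to order $\lceil s\rceil-1$ are bounded by $L$, the highest ones being Hölder with exponent $s-\lceil s\rceil+1$ and constant $L$. For vectors, $|\cdot|$ is the sup norm. For signed measures, $|\cdot|$ is the variation measure and $\|\cdot\|$ is its total mass. The letter $K$ denotes constants that may change from line to line.

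Let $\mathcal P$ be the class of distributions satisfying the following conditions.

**[C1]** The density of $\mathbf X$ lies between $1/L$ and $L$ on $D$. Given $\mathbf X$, the variables $Y^*$ and $C$ are independent.

**[C2]** The conditional density of $Y^*$ is at most $L$, and is at least $1/L$ within distance $1/L$ of $Q(\mathbf x)$.

**[C3]** $\pi\in H_\alpha(L)$, $\pi\ge Q+3/L$, and $P\{Y^*>\pi(\mathbf x)|\mathbf X=\mathbf x\}\ge1/L$.

**[C4]** Equation (1) holds, where $\lambda$ is measurable, $0\le\lambda\le L$, and $\lambda(v|\mathbf x)=0$ for $v\notin[-L,0]$.

**[C5]** $Q$ and every $\lambda(v|\cdot)$ belong to $H_s(L)$ and depend only on the first $q$ coordinates.

**Remark.** Given $\mathbf X$, an observation is terminal with probability at least $c_0=e^{-L^2}/L$. The conditions include the terminal atom of [A4] in KLX. They differ from [A5] there in two ways. The response law need not be smooth in $\mathbf x$, and smoothness of censoring is measured at a fixed distance from the end of follow-up.

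Put $a=\min(\alpha,1)$ and
$$\alpha^*=\frac{sp}{2s+q},\qquad \rho=\min\Big\{\frac s{2s+q},\ \frac{\alpha+a}{2a+p+aq/s}\Big\}. \tag{3}$$
The second term is the smaller exactly when $\alpha<\alpha^*$, and then $\alpha/p<\rho<2\alpha/p$.

Choose $K_0$ so that the Taylor remainder of a member of $H_\alpha(L)$ on a cube of side $\ell$ is at most $K_0\ell^\alpha$. Choose $M$, a power of two, so that every polynomial of degree at most $\max(\alpha,s,1)$ oscillates on each subcube by at most half its sup norm on the cube. Such an $M$ exists by equivalence of norms.

All mesh sizes are powers of two. Take $\ell\asymp(\log n/n)^{1/p}$ with a sufficiently large constant, and
$$\begin{aligned}
&\delta\asymp(\log n/n)^{1/(2s+q)},&& h\asymp n^{-1/p},&& r_n=(\log n/n)^{s/(2s+q)},&&\text{if }\alpha>\alpha^*,\\
&\delta\asymp n^{-\rho/s},&& h\asymp(n^{2-2\rho}\delta^q)^{-1/p},&& r_n=n^{-\rho}\sqrt{\log n},&&\text{if }\alpha\le\alpha^*.
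\end{aligned}$$
Put $N=n^2h^p\delta^q$. In the second case,
$$N\asymp n^{2\rho},\qquad n^{-(\alpha-a)/p}h^a\asymp n^{-\rho},\qquad nh^p\asymp n^{-1+\rho(2s+q)/s}. \tag{4}$$
In both cases we may round $h$ so that $nh^p\le1$, and we have
$$\delta^s+\ell^{\alpha-a}h^a+\ell^{2\alpha}+(\log n/N)^{1/2}=O(r_n). \tag{5}$$

## 4 Convergence rate and lower bound

Our first result describes the anchored frontier. Cutting every side of a cell into $M$ equal parts gives its *subcells*. Write $E_A$ for expectation over a new observation given $\mathbf X\in A\cap D_n$, with the first two subsamples held fixed.

**Lemma 4.1** *Uniformly over $\mathcal P$, the following hold with probability $1-O(n^{-2})$:*

*(i) $\sup_{D_n}|\hat\pi-\pi|\le K\ell^\alpha$;*

*(ii) $\mathrm{vol}(A'\cap D_n)\asymp nh^p\,\mathrm{vol}(A')$ for every subcell $A'$;*

*(iii) $E_A|\hat\pi(\mathbf X)-\pi(\mathbf X)|\le Kr_n$ for every cell $A$.*

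This leads to a uniform rate for $\hat Q$.

**Theorem 4.2** *For all $\alpha,s>0$ and $0\le q\le p$, there is a constant $K$ such that*
$$\sup_{P\in\mathcal P}P\Big\{\sup_{\mathbf x\in D}|\hat Q(\mathbf x)-Q(\mathbf x)|>Kr_n\Big\}=O(n^{-2}).$$
*In particular, the uniform error is $O(r_n)$ almost surely.*

Our main result is that the exponent cannot be improved, even at a single point.

**Theorem 4.3** *Suppose $L$ exceeds a constant depending only on $\tau,p,s,\alpha$. For every $\mathbf x^0\in D$ and $\epsilon>0$,*
$$\liminf_{n\to\infty}\ \inf_{T_n}\ \sup_{P\in\mathcal P}P\{|T_n-Q(\mathbf x^0)|\ge n^{-\rho-\epsilon}\}\ge\frac12,$$
*where the infimum is over all estimators. If $\alpha<\alpha^*$, this remains true under all of the following restrictions:*

- *$\mathbf X$ is uniform;*
- *near zero, the conditional density of $Y^*-Q(\mathbf X)$ is a known function free of $\mathbf X$;*
- *$Y^*>0$, and its hazard and $\lambda$ have time derivatives of every order bounded by fixed constants.*

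**Remark.** The loss comes from seeing $\pi$ only for survivors. If $\pi(\mathbf X_i)$ were recorded for every subject, Steps 3 and 4 could be run with $\hat\pi=\pi$ and $D_n=D$. The proof of Theorem 4.2 would then give the uncensored rate for every $\alpha$.

## 5 Applications

We now turn to the two applications considered by KLX. Throughout, $L$ is sufficiently large.

### 5.1 The average derivative

Let $\beta=E\nabla Q(\mathbf X)$. KLX give root-$n$ estimation when $Q$ has smoothness greater than $3+3p/2$, under their other conditions. With a moving end of follow-up, smoothness of $Q$ alone does not suffice.

Let $\mathcal P_{\rm lin}$ consist of the distributions satisfying [C1]–[C4] in which $Q\in H_2(L)$ is affine and $\pi(\mathbf X)-C$ is independent of $\mathbf X$.

**Corollary 5.1** *If $\alpha>p/2$, then $\beta$ can be estimated with error $O_P(n^{-1/2})$ uniformly over $\mathcal P_{\rm lin}$. If $\alpha<p/2$, put*
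$$\rho_0=\begin{cases}2\alpha/(2\alpha+p),&\alpha\le1,\\ (\alpha+1)/(p+2),&\alpha>1.\end{cases}$$
*Then $\rho_0<1/2$, and the error $O_P(n^{-\rho_0}\sqrt{\log n})$ is uniformly attainable. For no $\epsilon>0$ is $O_P(n^{-\rho_0-\epsilon})$ uniformly attainable.*

For example, with six covariates and $\alpha=2$, the exponent for the slope of a linear censored quantile regression is $3/8$. The exponent for interpolating $\pi$ is $1/3$.

### 5.2 The additive quantile regression model

Suppose $Q(\mathbf x)=c+Q_1(x_1)+\dots+Q_p(x_p)$, with $EQ_j(X_j)=0$. Let $\mathcal P_{\rm add}$ consist of the distributions of this form satisfying [C1]–[C5] with $q=p$. No additive structure is imposed on $\pi$.

**Corollary 5.2** *If $\alpha<sp/(2s+1)$, the lower bound of Theorem 4.3 holds for $Q_1(x_1^0)$ over $\mathcal P_{\rm add}$, with exponent*
$$\rho_1=\frac{\alpha+a}{2a+p+a/s}<\frac s{2s+1}.$$

Thus, if $\pi$ has the same smoothness as the components, the one-dimensional rate is unattainable once $p>2s+1$. Theorem 4.2 attains $\rho_1$ for $Q$ in the submodel $q=1$. We do not claim that it is attained over all of $\mathcal P_{\rm add}$.

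## 6 Discussion

We have found how smooth a moving end of follow-up must be for censored regression quantiles to keep their uncensored exponent, when the response law is free to vary with the covariates. The lower bound limits extensions of the results of KLX. It does not contradict them, because our least favourable distributions violate their [A5].

The two bounds determine the exponent but not the subpolynomial factor. The estimator also uses the values of $\alpha$, $s$, $q$ and $L$. Adaptation, and the exponent when the response law has some positive smoothness in the covariates, remain to be studied.

## Appendix

Throughout, $n$ is sufficiently large.

**Proof of Lemma 4.1.** With probability $1-O(n^{-2})$, every subcube in Step 1 contains a terminal observation. The Taylor polynomial $T$ of $\pi$ on a cube then satisfies both constraints, so $\tilde\pi$ exists.

In each subcube, $\tilde\pi-T\ge-2K_0\ell^\alpha$ at the terminal observation. Since $Y\le\pi(\mathbf X)$ always, $\tilde\pi-T\le2K_0\ell^\alpha$ at the observation supplied by the second constraint. By continuity, $|\tilde\pi-T|\le2K_0\ell^\alpha$ somewhere in every subcube. The choice of $M$ gives $|\tilde\pi-T|\le4K_0\ell^\alpha$ on the cube, and hence $|\tilde\pi-\pi|\le5K_0\ell^\alpha$.

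For $\mathbf x,\mathbf x'$ in the same cube, we also have
$$|(\tilde\pi-\pi)(\mathbf x)-(\tilde\pi-\pi)(\mathbf x')|\le K\ell^{\alpha-a}|\mathbf x-\mathbf x'|^a. \tag{6}$$
For $\alpha\le1$ this holds because $\tilde\pi$ is constant. For $\alpha>1$, the gradients of $\tilde\pi-T$ and $T-\pi$ are both $O(\ell^{\alpha-1})$.

Condition on the first subsample. Every terminal observation of the second is an anchor, and every anchor has $0\le\pi(\mathbf X_j)-Y_j\le10K_0\ell^\alpha$. This proves (i). Call an anchor *false* if it is not terminal. Since $\lambda\le L$, an observation is a false anchor with probability at most $K\ell^\alpha$, given its covariate.

A subcell $A'$ meets some number $m$ of the $h$-cubes, all in the same volume, and $mnh^p\ge n\,\mathrm{vol}(A')\ge N/K$. Because $nh^p\le1$, each cube contains an anchor with probability of order $nh^p$. Occupancy indicators are negatively associated, so Chernoff's bounds apply to their sum (Dubhashi and Ranjan, 1998). There are $O(n)$ subcells and $N/\log n\to\infty$, so (ii) follows.

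By the binomial tail bound, with the required probability the $m$ cubes contain at most $K(mnh^p\ell^\alpha+\log n)$ false anchors, for every subcell. Cubes with a false anchor thus cover at most a fraction $K(\ell^\alpha+\log n/N)$ of $A'\cap D_n$. Use (i) on these cubes and (6) on the others. This gives
$$E_A|\hat\pi-\pi|\le K(\ell^{\alpha-a}h^a+\ell^{2\alpha}+\log n/N),$$
and (iii) follows from (5). ∎

**Proof of Theorem 4.2.** Condition on the first two subsamples and work on the event of Lemma 4.1. Fix a cell $A$, and put $e=\hat\pi-\pi$ and $v_0=-1/L$.

*Step 1: sampling errors.* A polynomial $\mathbf c^\top\mathbf m$ has absolute value at least half its sup norm throughout some subcell. By Lemma 4.1(ii), the eigenvalues of $E_A\mathbf m\mathbf m^\top$ are therefore bounded away from zero.

For $v\le v_0/2$, the function $H(v|\mathbf x)=P(Z\ge v|\mathbf X=\mathbf x)$ is at least $c_0$ and is Lipschitz in $v$. Hence $\Sigma(v)=E_A[\mathbf m\mathbf m^\top H(v|\mathbf X)]$ has a bounded, Lipschitz inverse on this range.

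Let $W=d\,I\{Z\le v_0\}/G(Y|\mathbf X)$, and consider the functions
$$\mathbf m\mathbf m^\top I\{Z\ge v\},\quad \Sigma(Z)^{-1}\mathbf m(1-d)I\{Z\le v\},\quad \mathbf m\big(WI\{Y\le\mathbf c^\top\mathbf m\}-\tau\big),\quad |e|,$$
indexed by $v\le v_0$ and $\mathbf c$. Their coordinates form bounded VC classes of fixed dimension. For such a class, the expected supremum deviation of an average of $m$ independent observations is $O(m^{-1/2})$ (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1).

By Chernoff's bound and the bounded differences inequality, the following holds with probability $1-O(n^{-3})$. The set $A\cap D_n$ contains at least $N/K$ observations, and $|\hat E_A-E_A|\le K(\log n/N)^{1/2}$ over all these functions. We work on this event for all $O(n)$ cells.

*Step 2: the hazard.* On $\{d=0\}$, the variable $Z$ has conditional subdensity $H(u|\mathbf x)\lambda(u+e(\mathbf x)|\mathbf x)$ for $u\le v_0$. Put $\mathbf k(u,\mathbf x)=\Sigma(u)^{-1}\mathbf m(\mathbf x)H(u|\mathbf x)$. By Step 1, uniformly in $v\le v_0$,
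$$\hat\Lambda(v|\mathbf x)=\mathbf m(\mathbf x)^\top E_A\int_{-\infty}^v\mathbf k(u,\mathbf X)\lambda(u+e(\mathbf X)|\mathbf X)\,du+O(r_n).$$
The function $\mathbf k$ is bounded and Lipschitz in $u$, while $\lambda$ is bounded with bounded support. A change of variable shows that deleting $e(\mathbf X)$ alters the integral by $O(|e(\mathbf X)|)$. By Lemma 4.1(iii), this contributes $O(r_n)$.

On the cell, $\lambda(u|\mathbf x)=\mathbf m(\mathbf x)^\top\mathbf b(u)+O(\delta^s)$, where $\mathbf b(u)$ is the vector of scaled Taylor coefficients. Also $E_A[\mathbf k(u,\mathbf X)\mathbf m^\top]$ is the identity matrix. Therefore
$$\sup_{v\le v_0,\ \mathbf x\in A}|\hat\Lambda(v|\mathbf x)-\Lambda(v|\mathbf x)|\le Kr_n.$$
It follows that $|\hat W-W|\le K(r_n+|e|)$, and so $\hat E_A|\hat W-W|\le Kr_n$.

*Step 3: the quantile.* A subgradient of (2) is $\mathbf g(\mathbf c)=\hat E_A[\mathbf m(\hat WI\{Y\le\mathbf c^\top\mathbf m\}-\tau)]$. Let $F(\cdot|\mathbf x)$ be the distribution function of $Y^*$. Uniformly in $\mathbf c$,
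$$\mathbf g(\mathbf c)=E_A\big[\mathbf m\{F(\min(\mathbf c^\top\mathbf m,\hat\pi+v_0)|\mathbf X)-\tau\}\big]+O(r_n).$$
Here $\hat\pi+v_0\ge Q+1/L$. Let $\mathbf c_0^\top\mathbf m$ be the Taylor polynomial of $Q$. For fixed $K_1$ and $|\mathbf c-\mathbf c_0|=K_1r_n$, condition [C2] gives
$$(\mathbf c-\mathbf c_0)^\top\mathbf g(\mathbf c)\ge K^{-1}|\mathbf c-\mathbf c_0|^2-Kr_n|\mathbf c-\mathbf c_0|,$$
where $K$ does not depend on $K_1$. The right side is positive for large $K_1$. By convexity, (2) has a minimizer, and all minimizers lie within $K_1r_n$ of $\mathbf c_0$. The almost sure statement follows from the Borel–Cantelli lemma. ∎

For the lower bound we need priors with prescribed moments. For a function $F$ of $m$ points of a set $U$, define $\|F\|_*$ as the infimum of $\sum_w|c_w|$ over all countable representations
$$F(\mathbf x_1,\dots,\mathbf x_m)=\sum_wc_w\prod_{r=1}^m g_{w,r}(\mathbf x_r),\qquad |g_{w,r}|\le1,$$
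with measurable complex $g_{w,r}$. Clearly $\|FF'\|_*\le\|F\|_*\|F'\|_*$.

**Lemma 6.1** *Fix $k$ and $\sigma>0$. For $i+j\le k$, let $F_{ij}$ be a real function of $i+j$ points, symmetric in the first $i$ and in the last $j$, with $\|F_{ij}\|_*\le\theta$. There is a discrete signed measure $\mathcal N$ on pairs of functions $S_1,S_2:U\to[1-\sigma,1+\sigma]$ such that $\|\mathcal N\|\le K(k,\sigma)\theta$ and*
$$\int\prod_{r\le i}S_1(\mathbf x_r)\prod_{i<r\le i+j}S_2(\mathbf x_r)\,d\mathcal N=F_{ij}(\mathbf x_1,\dots,\mathbf x_{i+j}),\qquad i+j\le k.$$

**Proof.** Take real and imaginary parts and use linearity. It then suffices to treat the case where one $F_{ij}$ is the symmetrization of $\prod_r g_r(\mathbf x_r)$, with real $|g_r|\le1$, and all the others vanish. Put
$$S_1=z_0+\sum_{r\le i}z_rg_r,\qquad S_2=z_0+\sum_{r>i}z_rg_r.$$
A product of $i'$ values of $S_1$ and $j'$ values of $S_2$, with $i'+j'\le k$, is a polynomial in $\mathbf z$ of degree at most $k$. The functional $(i!j!)^{-1}\partial_{z_1}\cdots\partial_{z_{i+j}}|_{\mathbf z=0}$ sends it to $F_{ij}$ if $(i',j')=(i,j)$, and to zero otherwise.

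On polynomials of degree at most $k$, every linear functional is a finite combination of evaluations at points of any given open set. Take this set to be a small neighbourhood of $(1,0,\dots,0)$. The points and weights do not depend on the $g_r$, and they define $\mathcal N$. ∎

**Proof of Theorem 4.3.** Let $\omega$ be a smooth compactly supported function on $\mathbb R^q$ with $0\le\omega\le\omega(0)=1$. Let $\omega_\delta(\mathbf x)$ be its value at the first $q$ coordinates of $(\mathbf x-\mathbf x^0)/\delta$. If $q=0$, put $\omega_\delta=1$.

Suppose first that $\alpha\ge\alpha^*$. Take a uniform design, $\lambda=0$ and $\pi=5$. Let the response be exponential with $\tau$th quantile either $4$ or $4+\delta^s\omega_\delta/\log n$, using here $\delta=n^{-1/(2s+q)}$. The Kullback–Leibler divergence between the samples is $O(\log^{-2}n)$, even before censoring. This proves the claim.

From now on $\alpha<\alpha^*$, the design is uniform, and $h,\delta$ are as in Section 3.

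*Step 1: a family of distributions.* Let $\psi$ be smooth and nondecreasing, equal to $0$ below $-0.1$ and to $1$ above $0.1$. Suppose $\pi$ and $\pi-\vartheta$ take values in $[4.9,5.1]$, and put
$$\lambda(v|\mathbf x)=\kappa\{\psi(v+4)+\psi(v+3+\vartheta(\mathbf x))-2\psi(v+2)\}.$$
This hazard is nonnegative and has integral $\kappa(3+\vartheta)$. It changes level near the times $1$, $2$ and $3$, and $\vartheta$ moves only the second change.

Let $\Delta_m=[m-\frac14,m+\frac14]$. Take a smooth partition of unity $\zeta_0+\zeta_1+\zeta_2=1$ with
$$\zeta_0=1\text{ on }\Delta_0\cup\Delta_4,\qquad \zeta_1=1\text{ on }\Delta_2,\qquad \zeta_2=1\text{ on }\Delta_1\cup\Delta_3\cup\Delta_5.$$
Put $\mu=\{3\kappa-\log(1-\tau)\}/4$. For measurable $S_1,S_2$ within $\sigma_0$ of $1$, define
$$H(y|\mathbf x)=e^{-\mu y}\{\zeta_0(y)+S_1(\mathbf x)\zeta_1(y)+S_2(\mathbf x)\zeta_2(y)\}.$$
Give $Y^*$ the hazard $-\partial_y\log H-\lambda(y-\pi(\mathbf x)|\mathbf x)$ on $[0,\pi(\mathbf x))$, and the hazard $\mu$ thereafter. For small fixed $\kappa,\sigma_0>0$, this hazard lies in $[\mu/2,2\mu]$. It has bounded derivatives of every order, and it equals $\mu$ on $\Delta_4\cup\Delta_5$.

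By construction, $P(Y>y|\mathbf x)=H(y|\mathbf x)$ for $0\le y<\pi(\mathbf x)$. On $\Delta_4$, the survival function of $Y^*$ is $\exp\{-\mu y+\kappa(3+\vartheta)\}$. Thus, for small $\vartheta$,
$$Q(\mathbf x)=4+\kappa\vartheta(\mathbf x)/\mu, \tag{7}$$
whatever $\pi,S_1,S_2$ may be. The error density near zero is $(1-\tau)\mu e^{-\mu t}$. Provided $\pi-5$ and $\vartheta$ have small Hölder norms of orders $\alpha$ and $s$, and $\vartheta$ depends only on the first $q$ coordinates, these distributions lie in $\mathcal P$ and satisfy the restrictions in the theorem.

The conditional law of $(Y,d)$ can be written
$$B_0+S_1(\mathbf x)B_1(\pi(\mathbf x)-\vartheta(\mathbf x))+S_2(\mathbf x)B_2(\pi(\mathbf x)). \tag{8}$$
For $0\le y<\pi$, the signed measure $B_j$ has density $\lambda e^{-\mu y}\zeta_j$ on $\{d=0\}$ and density $-\partial_y(e^{-\mu y}\zeta_j)-\lambda e^{-\mu y}\zeta_j$ on $\{d=1\}$. In addition, $B_2$ has mass $e^{-\mu\pi}$ at $(\pi,0)$. The placement of the $\zeta_j$ ensures that each $B_j$ depends on $\pi$ and $\vartheta$ only through the argument shown.

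Let $\nu_\pi$ be the law (8) with $S_1=S_2=1$ and $\vartheta=0$. Every law (8) with $\vartheta=0$ is at least $\nu_\pi/K$. Moreover,
$$|B_0|+|B_1(\pi)|+|B_2(\pi)|\le K\nu_\pi,\qquad |B_1(\pi-t)-B_1(\pi)|\le K|t|\nu_\pi. \tag{9}$$
The last bound uses $\lambda\ge\kappa$ for $y\in\Delta_2$. Extend $B_1$ and $B_2$ to all real arguments by clipping the argument to $[4.9,5.1]$.

*Step 2: the prior on $\pi$.* By (4), we may fix an arbitrarily small $\eta>0$ with $nh^p\le n^{-2\eta}$. Fix integers $k>1/\eta$ and $J\ge4/\eta$. Constants may now depend on $\eta$.

If $\alpha\le1$, put $b=h$. Otherwise take a power of two $b\asymp n^{-(1+\eta)/p}$. Write $\gamma=h/b=2^{-l_0}$, so that $l_0\ge0$. In both cases $nb^p\le Kn^{-\eta}$.

Under hypothesis 0, let $\vartheta=0$. Under hypothesis 1, let $\vartheta=t_n\omega_\delta$, where, by (4),
$$t_n=n^{-\eta}b^\alpha\gamma\asymp n^{-\rho-\eta-\eta(\alpha-a)/p}. \tag{10}$$
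The Hölder norm of $\vartheta$ is $O(t_n\delta^{-s})=o(1)$. Below, $\vartheta$ denotes this second function.

Partition $D$ into cubes $U$ of side $b$, and let $U^+$ be the concentric cube of side $3b$. On $U^+$ use the coordinate $\mathbf u=(\mathbf x-\text{centre of }U)/b$. Let $\varphi(\mathbf u)$ be smooth, equal to $1$ on $U$ and supported inside $U^+$.

Identify polynomials of degree at most $k$ with their coefficient vectors. Let the $\xi_U$ be independent standard normal coefficient vectors, conditioned on $|\xi_U|\le\log n$. Under both hypotheses, put
$$\pi_\xi(\mathbf x)=5+\frac{b^\alpha}{\log^2n}\sum_U\varphi(\mathbf u)\xi_U(\mathbf u).$$
The Hölder norm of $\pi_\xi-5$ is $O(1/\log n)$.

*Step 3: a translation depending on the sample.* Take a smooth $\Psi:\mathbb R^p\to[0,1]$, equal to $1$ for $|\mathbf z|\le2$ and to $0$ for $|\mathbf z|\ge3$. Put $\chi(\mathbf z)=\Psi(\mathbf z)-\Psi(2\mathbf z)$. Then $\chi\ge0$ is supported in $1\le|\mathbf z|\le3$, and $\sum_{l\ge0}\chi(2^l\mathbf z)=1$ for $0<|\mathbf z|\le2$.

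Consider at most $k$ distinct points, indexed by disjoint sets $T_1,T_2$. For $i\in T_1$ with $\mathbf x_i\in U$, let $j$ range over the other indices in $T_1\cup T_2$ whose points lie in $U^+$. Define
$$\phi_i=\sum_{l_j\ge0,\ \sum_j l_j\le l_0}\ \prod_j\chi\{2^{l_j}(\mathbf u_i-\mathbf u_j)\},\qquad \Theta_i(\mathbf u)=\phi_i\prod_j\frac{\langle\mathbf u-\mathbf u_j,\mathbf u_i-\mathbf u_j\rangle}{\langle\mathbf u_i-\mathbf u_j,\mathbf u_i-\mathbf u_j\rangle}.$$
Both equal $1$ if there is no such $j$. At coincident points, $\Theta_i$ is extended by zero. We have $0\le\phi_i\le1$, and
$$\phi_i\ne1\quad\Longrightarrow\quad\text{there is at least one }j,\text{ and }\prod_j|\mathbf u_i-\mathbf u_j|\le3^k\gamma. \tag{11}$$
Now define the polynomial
$$e_U=\frac{\log^2n}{b^\alpha}\sum_{i\in T_1}I\{\mathbf x_i\in U\}\vartheta(\mathbf x_i)\Theta_i.$$
Since $\Theta_i(\mathbf u_i)=\phi_i$ and $\Theta_i(\mathbf u_j)=0$, adding $e_U$ to every $\xi_U$ gives
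$$\pi_{\xi+e}(\mathbf x_i)=\pi_\xi(\mathbf x_i)+\phi_i\vartheta(\mathbf x_i)\ \ (i\in T_1),\qquad \pi_{\xi+e}(\mathbf x_i)=\pi_\xi(\mathbf x_i)\ \ (i\in T_2). \tag{12}$$

We next bound the coefficients of $e_U$ as functions of the points in $U^+$. If $F$ is smooth and supported in $[-3,3]^p$, the Fourier coefficients of $F(2^l\cdot)$ with period $8$ are absolutely summable, uniformly in $l\ge0$. This follows from the rapid decay of the Fourier transform of $F$. Hence $\|F\{2^l(\mathbf u_i-\mathbf u_j)\}\|_*\le K$.

Each coordinate of $\chi(2^l\mathbf z)\mathbf z/\langle\mathbf z,\mathbf z\rangle$ has the form $2^lF(2^l\mathbf z)$. So every coefficient of $\Theta_i$ has $\|\cdot\|_*$ at most $K2^{l_0}(l_0+1)^k$. By (10), every coefficient of $e_U$ has $\|\cdot\|_*$ at most
$$\theta=Kn^{-\eta}(\log n)^{k+2}.$$

*Step 4: the priors on $S_1,S_2$.* Choose $\sigma$ so that any product of $3^p(J+1)$ numbers in $[1-\sigma,1+\sigma]$ is within $\sigma_0$ of $1$.

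For each nonzero multi-index $\mathbf r$, apply Lemma 6.1 on $U^+$ to the monomial $e_U^{\mathbf r}$ in the coefficients of $e_U$. The two groups of points are those of $T_1$ and $T_2$. This gives a measure $\mathcal N_{U,\mathbf r}$ of norm at most $K\theta^{\,r_1+r_2+\cdots}$, with $K$ free of $\mathbf r$. Its total mass is zero, since $e_U=0$ when $T_1$ is empty. Extend the functions on which it lives by $1$ outside $U^+$.

With $\mathrm{He}_{\mathbf r}$ denoting the Hermite polynomials, put
$$\mathcal N_{U,\xi}=\sum_{\mathbf r\ne0}\frac{\mathrm{He}_{\mathbf r}(\xi_U)}{\mathbf r!}\mathcal N_{U,\mathbf r},\qquad \bar{\mathcal N}_U=\sum_{\mathbf r\ne0}\ \sup_{|\mathbf z|\le\log n}\frac{|\mathrm{He}_{\mathbf r}(\mathbf z)|}{\mathbf r!}\,|\mathcal N_{U,\mathbf r}|.$$
Thus $|\mathcal N_{U,\xi}|\le\bar{\mathcal N}_U$. Majorizing the coefficients of the Hermite generating function gives
$$\|\bar{\mathcal N}_U\|\le K\big[\exp\{K(\theta\log n+\theta^2)\}-1\big]\le n^{-\eta/2}.$$
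Let $\mathbf 1$ be the unit mass at $S_1=S_2=1$. The same generating function gives
$$\int\prod_{i\in T_1}S_1(\mathbf x_i)\prod_{i\in T_2}S_2(\mathbf x_i)\,d(\mathbf 1+\mathcal N_{U,\xi})=\exp\{\langle\xi_U,e_U\rangle-\langle e_U,e_U\rangle/2\}. \tag{13}$$
The right side is the likelihood ratio of the translation in Step 3.

It remains to obtain positive measures. Let $*$ denote convolution under pointwise multiplication of pairs of functions. Define
$$\Pi_{0,U}=z_U^{-1}\sum_{j=0}^J\bar{\mathcal N}_U^{*j},\qquad \Pi_{1,U}=\Pi_{0,U}+z_U^{-1}\sum_{j=0}^{J-1}\bar{\mathcal N}_U^{*j}*\mathcal N_{U,\xi},$$
where $z_U\ge1$ normalizes the first measure. Both are probability measures, because $\mathcal N_{U,\xi}$ has mass zero and is dominated by $\bar{\mathcal N}_U$. The first does not depend on $\xi$, and
$$\|\Pi_{1,U}-\Pi_{0,U}*(\mathbf 1+\mathcal N_{U,\xi})\|\le\|\bar{\mathcal N}_U\|^{J+1}\le n^{-2}. \tag{14}$$

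Under hypothesis $j$, given $\xi$, draw independent pairs from the $\Pi_{j,U}$ and let $(S_1,S_2)$ be their product. By the choice of $\sigma$, both priors are supported on the family of Step 1.

*Step 5: comparison on a cluster.* Condition on the design. Join two sample points if they lie in a common $U^+$, and call the connected components *clusters*. Different clusters involve disjoint sets of cubes. Their outcomes are therefore independent under either mixture.

A cluster with more than $k$ points contains a point with $k$ others within distance $3kb$. The probability that there is such a cluster is at most $Kn(nb^p)^k=o(1)$. We exclude this event.

Fix a cluster. For disjoint subsets $T=(T_1,T_2)$ of its indices, let $M_T$ be the expectation of $\prod_{T_1}S_1(\mathbf x_i)\prod_{T_2}S_2(\mathbf x_i)$ under hypothesis 0. Put
$$\Gamma_T(\xi,\mathbf t)=\bigotimes_{i\notin T_1\cup T_2}B_0\ \bigotimes_{i\in T_1}B_1(\pi_\xi(\mathbf x_i)-t_i)\ \bigotimes_{i\in T_2}B_2(\pi_\xi(\mathbf x_i)).$$
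Expanding (8) shows that the law of the outcomes of the cluster under hypothesis 0 is
$$\mathcal L_0=\sum_TM_T\,E\,\Gamma_T(\xi,0).$$
Moments multiply under $*$, and only a bounded number of cubes are involved. By (13) and (14), the law under hypothesis 1 is
$$\mathcal L_1=\sum_TM_T\,E\Big[\prod_Ue^{\langle\xi_U,e_U\rangle-\langle e_U,e_U\rangle/2}\ \Gamma_T\big(\xi,(\vartheta(\mathbf x_i))_i\big)\Big]+O(n^{-2}),$$
where $e_U$ depends on $T$ and the error is in total variation.

The likelihood ratio has bounded second moment, and $\|\Gamma_T\|\le K$. By the Cauchy–Schwarz inequality, removing the conditioning $|\xi_U|\le\log n$ costs $O(n^{-2})$. Now translate $\xi$ by $e$ in each term, use (12), and restore the conditioning. We obtain
$$\mathcal L_1=\sum_TM_T\,E\,\Gamma_T\big(\xi,((1-\phi_i)\vartheta(\mathbf x_i))_i\big)+O(n^{-2}). \tag{15}$$
The factors $B_2$, which carry the exact values of $\pi$, are now the same as in $\mathcal L_0$.

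Call a point $\mathbf x_i\in U$ *bad* if $\vartheta(\mathbf x_i)\ne0$ and some nonempty set of fewer than $k$ other sample points in $U^+$ satisfies the inequality in (11). If the cluster has no bad point, the sum in (15) equals $\mathcal L_0$.

Otherwise, (9) bounds the variation measure of its difference from $\mathcal L_0$ by
$$Kt_n\,E\bigotimes_i\nu_{\pi_\xi(\mathbf x_i)}\le Kt_n\mathcal L_0.$$
The sum is then a positive measure at squared Hellinger distance at most $Kt_n^2$ from $\mathcal L_0$. The squared Hellinger distance $d_H^2$ is also bounded by total variation. Hence, in both cases,
$$d_H^2(\mathcal L_0,\mathcal L_1)\le Kt_n^2\,I\{\text{the cluster has a bad point}\}+Kn^{-2}. \tag{16}$$

*Step 6: counting bad points.* If $\mathbf z$ is uniform on $[-2,2]^p$, then $(|\mathbf z|/2)^p$ is uniform on $[0,1]$. Thus $m$ independent such vectors satisfy $\prod_j|\mathbf z_j|\le3^k\gamma$ with probability at most $K\gamma^p(\log n)^{m-1}$. The expected number of bad points is therefore at most
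$$Kn\delta^q\sum_{m=1}^{k-1}(nb^p)^m\gamma^p(\log n)^{m-1}\le Kn^2\delta^qh^p=KN.$$

Squared Hellinger distance is subadditive over independent clusters. By (4), (10) and (16), its expectation on the retained designs is at most $Kt_n^2N+K/n=o(1)$. The design has the same law under both hypotheses, so the total variation distance between the two mixtures tends to zero.

By (7), the two values of $Q(\mathbf x^0)$ differ by $\kappa t_n/\mu$. This exceeds $2n^{-\rho-\epsilon}$ when $\eta$ is small enough. Every estimator therefore errs by at least $n^{-\rho-\epsilon}$ with probability at least $1/2-o(1)$ under one of the priors. ∎

**Proof of Corollary 5.1.** Use the tuning for $q=0$, the single cell $D$, and $\mathbf m(\mathbf x)=(1,\mathbf x^\top)^\top$. The proofs of Lemma 4.1 and Theorem 4.2 apply, with no polynomial approximation error for $Q$ or $\lambda$. They bound the error of $\hat{\mathbf c}$ by $O_P(r_n)$.

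If $\alpha>p/2$, then $N\asymp n$ and $\sup|e|\le K\ell^\alpha=o(n^{-1/2})$. The sampling errors for the single cell are $O_P(n^{-1/2})$, and the same argument gives the root-$n$ rate.

For the lower bound, use the construction above with $q=0$, so that $\lambda$ is free of $\mathbf x$. Replace $\mu$ by $\mu/(1+x_1/50)$ in $H$ and in the response hazard. The measures $B_j$ now depend on the known value $x_1$, which changes none of the estimates. Equation (7) becomes
$$Q(\mathbf x)=(1+x_1/50)(4+\kappa\vartheta/\mu).$$
Both priors lie in $\mathcal P_{\rm lin}$, and their slopes differ by $\kappa t_n/(50\mu)$. ∎

**Proof of Corollary 5.2.** The construction with $q=1$ lies in $\mathcal P_{\rm add}$. After centring, the two values of $Q_1(x_1^0)$ differ by $\kappa t_n\{1-O(\delta)\}/\mu$. The conclusion follows as in Step 6. ∎
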